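\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{proposition}{{\bf Proposition}}
\newtheorem{definition}{{\bf Definition}}
\newtheorem{example}{{\bf Example}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{remark}{{\bf Remark}}

\newcommand{\auc}{\mathrm{AUC}}
\newcommand{\iauc}{\mathrm{IAUC}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\iroc}{\mathrm{IROC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Cov}{Cov}

\title{Ranking Data with Continuous Labels:\\ Sharp Stability of the Optimal Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textit{continuous ranking}, a scoring function is optimal when it solves all the bipartite problems obtained by thresholding a real-valued label. Cl\'emen\c{c}on and Achab proved that this happens exactly when its integrated $\auc$ ($\iauc$) equals the average of the optimal bipartite $\auc$'s. We prove a quantitative version of their theorem, valid whether or not optimal elements exist. A scoring function with $\iauc$ deficit $\Delta$ becomes exactly optimal after the rank of the label is moved by at most $\sqrt{\Delta/3}$ on average. Its Kendall $\tau$ deficit $K$ satisfies $K\le\sqrt{\Delta}+5\Delta^{2/3}$ and $\Delta\le\sqrt{K/12}\,\log(1/K)+4\sqrt K$. In all three bounds the leading term, constant included, cannot be improved. One step of the proof extends the Durbin--Stuart inequality to noisy labels. As an application, the worst-case $\iauc$ rate of empirical Kendall $\tau$ maximization over a VC class is exactly $n^{-1/4}\log n$, whereas a modified criterion achieves $n^{-1/2}$ for both measures.
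\end{abstract}

\section{Introduction}

Suppose that objects described by features $X$ must be sorted according to a continuous attribute $Y$ that is costly to measure. One sorts them by a score $s(X)$ learned from data. Such a score is hardly ever optimal, and for many distributions no optimal score exists. What a learning algorithm can deliver is a nearly maximal value of some criterion. This article asks what such a value says about the ordering, and about the other criteria in use.

The framework is that of Cl\'emen\c{c}on and Achab \cite{CA17}, who extended bipartite ranking (see \cite{CLV08}) and multipartite ranking (see \cite{CRV13}) to continuous labels. Their main theorem states that optimality of $s$ is equivalent to an equality for its integrated $\roc$ curve, and to an equality for the area $\iauc(s)$ under that curve. It gives no conclusion when equality holds only approximately. They also obtain a rate of order $n^{-1/2}$ for the Kendall $\tau$ of empirical Kendall $\tau$ maximizers, but no rate for their $\iauc$.

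Later work has described the maximizers of each criterion. Refer to \cite{NER23} for the Kendall $\tau$, including excess risk bounds for smooth surrogates, and to \cite{UL15}, \cite{L25} for weighted sums of $\auc$'s. A reweighted integrated $\auc$ is identified with Spearman's $\rho$ in \cite{GW22}, and regret transfer between ranking metrics for binary labels is studied in \cite{PLC26}. The results closest to ours come from the theory of rank correlation. The inequalities of Daniels \cite{D50} and of Durbin and Stuart \cite{DS51}, refined in \cite{SPT17}, compare $1-\tau$ with $1-\rho$. These are deficits with respect to the best ranking only when $Y$ is a function of $X$. For noisy labels, natural upper bounds on $\tau$ and $\rho$ are the rearranged coefficients of \cite{SDS24}. See also \cite{S26} for a quadratic distance to stochastically increasing models. We know of no earlier sharp comparison between the Kendall $\tau$ and $\iauc$ deficits, or between the latter and a distance to optimality.

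Our purpose is to establish these comparisons for all distributions. Theorem~\ref{thm:main} replaces the equivalences of \cite{CA17} by inequalities and adds the Kendall $\tau$ to the list of equivalent criteria. The original theorem is the case of zero deficit. Theorem~\ref{thm:sharp} shows that every order of magnitude obtained is exact, as are three of the leading constants.

Section~\ref{sec:prelim} fixes notation and recalls the theorem of \cite{CA17}. Near optimality is defined in section~\ref{sec:near}, and the main results are stated in section~\ref{sec:main}. Section~\ref{sec:erm} draws their statistical consequences. Proofs are gathered in the Appendix.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\I\{\mathcal E\}$ for the indicator of an event $\mathcal E$ and $z_+=\max(z,0)$. Logarithms are natural, and primes on random variables denote independent copies.

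\subsection{The probabilistic framework}

The r.v.\ $X$ takes its values in $\mathcal X=\mathbb R^d$, and the only assumption is that $Y$ has a continuous cdf $F_Y$. All criteria below depend on the labels through their order only. We therefore replace $Y$ by its rank $F_Y(Y)$, so that \textit{$Y$ is uniform on $[0,1]$}. Let $F_x$ be the cdf of $Y$ given $X=x$ and $Q_x$ its quantile function, so that $Q_x(p)\le u\Leftrightarrow p\le F_x(u)$. We realize the label as
\[
Y=Q_X(W),\qquad W\text{ uniform on }(0,1)\text{ and independent of }X.
\]
When the $F_x$ are continuous, $W=F_X(Y)$ is the conditional rank of $Y$.

\medskip
\noindent{\bf Scoring functions.} Let $\cS$ be the set of measurable maps $s:\mathcal X\to\mathbb R$. Ties are broken at random. With $\zeta$ uniform on $(0,1)$ and independent of $(X,W)$, the rank assigned by $s$ is
\begin{equation}\label{eq:T}
T=\PP\{s(X')<s(X)\mid X\}+\zeta\,\PP\{s(X')=s(X)\mid X\}.
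\end{equation}
It is uniform on $[0,1]$. Given $(X,X')$, the event $T<T'$ has probability $1$, $1/2$ or $0$ according as $s(X)$ is smaller than, equal to or larger than $s(X')$. The Kendall $\tau$ of $s$, normalized as in \cite{CA17}, is thus
\[
d_\tau(s)=\PP\{(T-T')(Y-Y')>0\}.
\]

\subsection{Integrated $\roc$ analysis}

For $u\in(0,1)$, let $\roc_{s,u}$ be the $\roc$ curve of $s$ for separating $\{Y>u\}$ from $\{Y\le u\}$, with linear interpolation across ties. The area under it is $\auc_u(s)=\PP\{T<T'\mid Y\le u<Y'\}$. The curve $\roc^*_u$ of the score $x\mapsto1-F_x(u)$ is concave and dominates all others, by the Neyman--Pearson lemma. Its area is $\auc^*_u$. Following \cite{CA17}, set
\[
\iroc_s(\alpha)=\int_0^1\roc_{s,u}(\alpha)\,du,\qquad \iauc(s)=\int_0^1\auc_u(s)\,du.
\]
Define $\iroc^*$ and $\iauc^*$ in the same way from $\roc^*_u$ and $\auc_u^*$, whether or not some $s$ attains them.

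\begin{definition}\label{def:opt}{\sc (Optimal scoring rule, \cite{CA17})}
A function $s\in\cS$ is optimal for $(X,Y)$ if, for every $u$,
\[
\PP\{F_X(u)<F_{X'}(u),\ s(X)\le s(X')\}=0.
\]
The set of such functions, which may be empty, is denoted by $\cS^*$.
\end{definition}

We state the definition almost surely because the criteria ignore null sets. It makes sense for any real label, uniform or not. Theorem~1 of \cite{CA17} asserts that
\begin{equation}\label{eq:CA}
s\in\cS^*\iff\iroc_s=\iroc^*\iff\iauc(s)=\iauc^*.
\end{equation}

\noindent{\bf The $\iauc$ deficit.} Put $\Gamma(u)=\E[(F_{X'}(u)-F_X(u))_+\,\I\{T<T'\}]$. We have
\[
u(1-u)\auc_u(s)=\E[F_X(u)(1-F_{X'}(u))\,\I\{T<T'\}].
\]
The same formula gives $u(1-u)\auc^*_u$ if the product is replaced by its maximum with $F_{X'}(u)(1-F_X(u))$. Subtracting yields the classical identity (see \cite{CLV08}) $\auc_u^*-\auc_u(s)=\Gamma(u)/(u(1-u))$. Hence $0\le\Gamma(u)\le u(1-u)$ and
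\begin{equation}\label{eq:Delta}
\Delta(s)\overset{def}{=}\iauc^*-\iauc(s)=\int_0^1\frac{\Gamma(u)}{u(1-u)}\,du.
\end{equation}
Weighting the thresholds by $6u(1-u)$, as in \cite{GW22}, gives instead the deficit $\Delta_\rho(s)=6\int_0^1\Gamma(u)\,du$. Finally, since $\E[T\mid Y>u]=u\,\auc_u(s)+(1-u)/2$,
\begin{equation}\label{eq:cov}
\auc_u(s)=\frac12+\frac{\Cov(T,\I\{Y>u\})}{u(1-u)}.
\end{equation}

\section{Nearly optimal elements in continuous ranking}\label{sec:near}

This section introduces two quantities that remain meaningful when $\cS^*=\emptyset$. The first measures how much the labels must be altered for a given rule to become optimal.

\begin{definition}{\sc (Distance to optimality)}
For $s\in\cS$, let $D(s)=\inf\E|Y-\widetilde Y|$. The infimum runs over all $[0,1]$-valued r.v.'s $\widetilde Y$, possibly defined on an extension of the probability space, such that $s$ is optimal for $(X,\widetilde Y)$.
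\end{definition}

The second is the deficit of the Kendall $\tau$ with respect to a benchmark that plays the role of $\iauc^*$.

\begin{proposition}\label{prop:K}
Let $d^*_\tau=\frac12+\PP\{(W-W')(Y-Y')<0\}$. For every $s\in\cS$,
\begin{equation}\label{eq:K}
K(s)\overset{def}{=}d_\tau^*-d_\tau(s)=4\,\PP\{T<T',\ W<W',\ Y>Y'\}\in[0,1].
\end{equation}
\end{proposition}

In particular $\sup_{\cS}d_\tau-d_\tau(s)\le K(s)$. When $\cS^*\ne\emptyset$, Theorem~\ref{thm:main} shows that $d^*_\tau$ is attained, so $K(s)$ is the excess risk considered in \cite{CA17}. The benchmark itself is a known quantity in another form, see Remark~\ref{rk:DS}.

\section{Stability of the performance measures}\label{sec:main}

The following theorem, our main result, shows that these deficits control one another. We read $\sqrt K\log(1/K)$ as $0$ when $K=0$.

\begin{theorem}\label{thm:main}
For every distribution of $(X,Y)$ with $F_Y$ continuous and every $s\in\cS$, the following assertions hold.
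\begin{enumerate}
\item {\bf Distance to optimality.}
\[
\Delta(s)^2/6\le D(s)\le\sqrt{\Delta(s)/3}.
\]
\item {\bf $\iroc$ curve.} For all $\alpha\in(0,1)$,
\[
0\le\iroc^*(\alpha)-\iroc_s(\alpha)\le\sqrt{2\Delta(s)/\alpha}.
\]
\item {\bf From $\iauc$ to Kendall $\tau$.} We have $K(s)^2\le\Delta_\rho(s)\le\frac32\Delta(s)$ and
\[
K(s)\le\sqrt{\Delta(s)}+5\,\Delta(s)^{2/3}.
\]
\item {\bf From Kendall $\tau$ to $\iauc$.}
\[
\Delta(s)\le\sqrt{\frac{K(s)}{12}}\,\log\frac1{K(s)}+4\sqrt{K(s)}.
\]
\end{enumerate}
In particular, the conditions $s\in\cS^*$, $D(s)=0$, $\iroc_s=\iroc^*$, $\Delta(s)=0$ and $K(s)=0$ are equivalent.
\end{theorem}

The last sentence contains \eqref{eq:CA}. Assertion 2 is a standard consequence of concavity, and the work lies in the other three. The next result shows that assuming $\cS^*\neq\emptyset$ would not lead to better bounds.

\begin{theorem}\label{thm:sharp}
Each of the following is realized by distributions with $\cS^*\ne\emptyset$ and suitable scoring functions.
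\begin{enumerate}
\item $D=\sqrt{\Delta/3}$, for any prescribed $\Delta\in(0,1/12]$. In other examples, $D\le8\Delta^2$ with $\Delta>0$ arbitrarily small.
\item $\iroc^*(\alpha)-\iroc_s(\alpha)\ge\frac18\sqrt{2\Delta/\alpha}$, for any given $\alpha\in(0,1/2]$, with $\Delta>0$ arbitrarily small.
\item $K^2=\Delta_\rho=m^{-2}$, for any integer $m\ge1$. In other examples, $\Delta\to0$ and $K/\sqrt\Delta\to1$.
\item $K\to0$ and $\Delta\big/\big(\sqrt{K/12}\,\log(1/K)\big)\to1$.
\end{enumerate}
\end{theorem}

The model behind the last assertion is used again in section~\ref{sec:erm}.

\begin{example}\label{ex:tails}
Let $0<\delta<\gamma<1/2$. The feature $X$ consists of a class and an independent uniform variable $\theta\in[0,1]$. The class is low, middle or high, with probabilities $\gamma$, $1-2\gamma$ and $\gamma$. In these three cases, let $(a,b)$ equal $(1,1)$, $(\delta\theta,1-\delta+\delta\theta)$ and $(0,0)$ respectively. Let $Y$ be the rank of
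\[
R=W+\I\{W>a\}+\I\{W>b\}.
\]
Let $s$ and $s^*$ both equal $-2$ on the low class and $2$ on the high class. On the middle class, put $s=\theta$ and $s^*=-\theta$. Then $s^*\in\cS^*$, and
\begin{equation}\label{eq:tails}
K(s)=(1-2\gamma)^2\,\frac{\delta^2}{3},\qquad \Delta(s)\ge(1-2\gamma)^2\,\frac{\delta}{3}\log\frac\gamma\delta.
\end{equation}
The variable $\theta$ affects the order of two middle labels only if both are extreme, whereas one extreme label suffices to affect a bipartite subproblem.
\end{example}

\begin{remark}\label{rk:DS}{\sc (On the Durbin--Stuart inequality)}
The rearrangement of \cite{SDS24} replaces each r.v.\ $F_X(u)$ by a nonincreasing function, with the same law, of a single uniform feature. The new model has an optimal element. It has the same values $\auc_u^*$, and the same $d^*_\tau$ because $\PP\{W\le p,Y\le u\}=\E\min(p,F_X(u))$ (see \cite{A26} for a related link between rearrangements and copula products). Hence $2d_\tau^*-1$ is the rearranged Kendall coefficient $R_\tau$ of \cite{SDS24}. Let $R_\rho$ be the rearranged Spearman coefficient and $\tau,\rho$ the usual coefficients of $(T,Y)$. By \eqref{eq:cov}, the bound $K^2\le\Delta_\rho$ reads
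\[
(R_\tau-\tau)^2\le2\,(R_\rho-\rho).
\]
That both differences are nonnegative is shown in \cite{SDS24}. When $Y$ is a function of $X$, we have $R_\tau=R_\rho=1$ and recover the inequality of \cite{DS51}. In contrast, Daniels' inequality $1-\rho\le\frac32(1-\tau)$ has no such extension with any constant. Indeed $\Delta_\rho$ is of order at least $\sqrt K$ in Example~\ref{ex:tails} when $\gamma=1/4$ and $\delta\to0$.
\end{remark}

\begin{remark}{\sc (When no optimal element exists)}
Integrating \eqref{eq:cov} gives $\iauc(s)=\frac12+\Cov(T,\log\frac{Y}{1-Y})$. The $\iauc$ is thus always maximized by $s^\circ(x)=\E[\log\frac Y{1-Y}\mid X=x]$, the continuous analogue of a formula in \cite{L25}. By assertion 1, the distance $\inf_sD(s)$ from $(X,Y)$ to the models having an optimal element lies between $\Delta(s^\circ)^2/6$ and $\sqrt{\Delta(s^\circ)/3}$.
\end{remark}

\section{Consequences for empirical maximization}\label{sec:erm}

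Let $(X_i,Y_i)$, $i\le n$, be $n\ge2$ independent copies of $(X,Y)$. The empirical Kendall $\tau$ is
\[
\widehat d_n(s)=\binom n2^{-1}\sum_{i<j}\Big(\I\{(s(X_i)-s(X_j))(Y_i-Y_j)>0\}+\tfrac12\I\{s(X_i)=s(X_j)\}\Big).
\]
Let $\widehat{\auc}_i(s)$ be the empirical $\auc$ of $s$ with negative sample $\{X_j:Y_j<Y_i\}$ and positive sample $\{X_j:Y_j>Y_i\}$, set to $1/2$ if either sample is empty. Put $\widehat A_n(s)=n^{-1}\sum_i\widehat{\auc}_i(s)$.

Consider a class $\cS_0\subset\cS$ whose level sets $\{s>t\}$ and $\{s\ge t\}$ form a collection of VC dimension at most $V$, with $1\le V\le n$. We take $\cS_0$ countable to avoid measurability questions. Let $\widehat s_n$ maximize $\widehat d_n$ over $\cS_0$, as in \cite{CA17}, and let $\widetilde s_n$ maximize $\widehat d_n+\widehat A_n$ over $\cS_0$.

\begin{theorem}\label{thm:erm}
There are universal constants $C,c>0$ such that the following hold.
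\begin{enumerate}
\item If $\cS_0\cap\cS^*\ne\emptyset$, then $\E\Delta(\widehat s_n)\le C(V/n)^{1/4}\log(en/V)$.
\item For every large $n$, there are a distribution and a two-element class $\cS_0$ meeting $\cS^*$ for which $\Delta(\widehat s_n)\ge c\,n^{-1/4}\log n$ with probability at least $1/3$.
\item For every distribution,
\[
\E[K(\widetilde s_n)+\Delta(\widetilde s_n)]\le\inf_{s\in\cS_0}\{K(s)+\Delta(s)\}+C\sqrt{V/n}.
\]
\end{enumerate}
\end{theorem}

Empirical Kendall $\tau$ maximizers can therefore suffer a loss of the full order allowed by assertion 4 of Theorem~\ref{thm:main}. When $\cS_0$ meets $\cS^*$, adding $\widehat A_n$ removes that loss and keeps the rate for the Kendall $\tau$.

\section{Conclusion}

The characterization of optimal scoring rules by the $\iroc$ curve and the $\iauc$ is stable for every distribution with a continuous label, and it extends to the Kendall $\tau$. The two scalar criteria vanish together, but maximizing one empirically can be much slower for the other. We determined the order of every bound in Theorem~\ref{thm:main}. The best constants in the lower bound of assertion 1 and in assertion 2, as well as the best remainder terms in assertions 3 and 4, are left open.

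\begin{thebibliography}{99}
\bibitem{A26} J.~Ansari. On a copula product characterizing independence and perfect functional dependence. arXiv:2604.09950, 2026.
\bibitem{CA17} S.~Cl\'emen\c{c}on and M.~Achab. Ranking data with continuous labels through oriented recursive partitions. In \textit{NIPS}, 2017. arXiv:1801.05772.
\bibitem{CLV08} S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis. Ranking and empirical minimization of $U$-statistics. \textit{Ann. Statist.}, 36, 2008.
\bibitem{CRV13} S.~Cl\'emen\c{c}on, S.~Robbiano and N.~Vayatis. Ranking data with ordinal labels: optimality and pairwise aggregation. \textit{Machine Learning}, 91, 2013.
\bibitem{D50} H.~E. Daniels. Rank correlation and population models. \textit{J. Roy. Statist. Soc. B}, 12, 1950.
\bibitem{DL01} L.~Devroye and G.~Lugosi. \textit{Combinatorial Methods in Density Estimation}. Springer, 2001.
\bibitem{DS51} J.~Durbin and A.~Stuart. Inversions and rank correlation coefficients. \textit{J. Roy. Statist. Soc. B}, 13, 1951.
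\bibitem{GW22} T.~Gneiting and E.-M. Walz. Receiver operating characteristic (ROC) movies, universal ROC (UROC) curves, and coefficient of predictive ability (CPA). \textit{Machine Learning}, 111, 2022.
\bibitem{H48} W.~Hoeffding. A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.}, 19, 1948.
\bibitem{L25} M.~Lukasik, L.~Chen, H.~Narasimhan, A.~K. Menon et al. Bipartite ranking from multiple labels: on loss versus label aggregation. arXiv:2504.11284, 2025.
\bibitem{NER23} A.~Nowak-Vila, K.~Elgui and G.~Robin. A statistical learning take on the concordance index for survival analysis. In \textit{AISTATS}, 2023. arXiv:2302.12059.
\bibitem{PLC26} Y.~Pu, D.~Lian and E.~Chen. Beyond surrogates: a quantitative analysis for inter-metric relationships. arXiv:2603.07671, 2026.
\bibitem{RWD88} T.~Robertson, F.~T. Wright and R.~L. Dykstra. \textit{Order Restricted Statistical Inference}. Wiley, 1988.
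\bibitem{SPT17} M.~Schreyer, R.~Paulin and W.~Trutschnig. On the exact region determined by Kendall's $\tau$ and Spearman's $\rho$. \textit{J. Roy. Statist. Soc. B}, 79, 2017.
\bibitem{S26} K.~F. Siburg. The monotone part of Chatterjee's rank correlation. arXiv:2610.35340, 2026.
\bibitem{SDS24} C.~Strothmann, H.~Dette and K.~F. Siburg. Rearranged dependence measures. \textit{Bernoulli}, 30, 2024.
\bibitem{UL15} K.~Uematsu and Y.~Lee. Statistical optimality in multipartite ranking and ordinal regression. \textit{IEEE Trans. Pattern Anal. Mach. Intell.}, 37, 2015.
\end{thebibliography}

\section*{Appendix - Technical Proofs}

The argument $s$ is omitted when it is fixed. Integrals without limits are over $[0,1]$.

\subsection*{Proof of Proposition \ref{prop:K}}
Let $a,b,c$ be the signs of $T'-T$, $W'-W$ and $Y'-Y$. They belong to $\{-1,1\}$ almost surely, so
\[
1+ab-ac-bc=4\,\I\{a=b=-c\}.
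\]
We have $\E[ab]=0$ by independence, $\E[ac]=2d_\tau(s)-1$ and $\E[bc]=2-2d^*_\tau$. Thus $2K=4\PP\{a=b=-c\}$, which is \eqref{eq:K} by symmetry. Finally $K\le4\PP\{T<T',W<W'\}=1$.\qed

\subsection*{Proof of Theorem \ref{thm:main}, assertions 1 and 2}

\noindent{\bf Upper bound on $D$.} We regress each conditional quantile isotonically on $s$, using the classical construction by level sets (see \cite{RWD88}). For $p,u\in(0,1)$ and $t\in[0,1]$, put
\[
A(t)=\PP\{Q_X(p)>u,\ T\le t\},\qquad B(t)=\PP\{Q_X(p)\le u,\ T>t\},
\]
and $H_{p,u}=A+B$. These functions are continuous. Let $m_{p,u}$ be the minimum of $H_{p,u}$ and $t_{p,u}$ its smallest minimizer. Both are measurable in $(p,u)$, since minima over intervals can be computed along countable dense sets. As $A$ increases continuously from $0$ to $A(1)=H_{p,u}(1)\ge m_{p,u}$,
\[
\PP\{T<T',\ F_X(u)<p\le F_{X'}(u)\}=\int B\,dA\ge\int(m_{p,u}-A)_+\,dA=\frac{m_{p,u}^2}2.
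\]
Integrating over $p$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:m}
\int m_{p,u}\,dp\le\sqrt{2\Gamma(u)}.
\end{equation}

For $u<v$, the difference
\[
H_{p,v}(t)-H_{p,u}(t)=\E\big[\I\{u<Q_X(p)\le v\}(\I\{T>t\}-\I\{T\le t\})\big]
\]
is nonincreasing in $t$. If $t<t_{p,u}$, then $H_{p,u}(t)>H_{p,u}(t_{p,u})$, and hence $H_{p,v}(t)>H_{p,v}(t_{p,u})$. This proves $t_{p,u}\le t_{p,v}$. Define
\[
\widetilde Y=\int\I\{T>t_{W,u}\}\,du.
\]
The set $\{u:T>t_{W,u}\}$ is an initial interval of length $\widetilde Y$. Therefore $|Y-\widetilde Y|=\int|\I\{Y>u\}-\I\{T>t_{W,u}\}|\,du$. By \eqref{eq:m}, \eqref{eq:Delta} and Cauchy--Schwarz,
\[
\E|Y-\widetilde Y|=\iint m_{p,u}\,dp\,du\le\int\sqrt{2\Gamma(u)}\,du\le\Big(2\Delta\int u(1-u)\,du\Big)^{1/2}=\sqrt{\Delta/3}.
\]

It remains to check that $s$ is optimal for $\widetilde Y$. On the interval of values of $T$ corresponding to an atom of $s(X)$, the function $H_{p,u}$ is affine, so $t_{p,u}$ is not an interior point of that interval. Thus $\widetilde Y$ is a.s.\ unchanged if $\zeta$ is replaced by $1/2$ in \eqref{eq:T}. It follows that $\widetilde Y=\phi(s(X),W)$ with $\phi$ nondecreasing in its first argument. Then $\PP\{\widetilde Y\le u\mid X\}$ is a nonincreasing function of $s(X)$, as required.

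\medskip
\noindent{\bf Lower bound on $D$.} Let $s$ be optimal for $(X,\widetilde Y)$, and let $\widetilde F_x$ be the conditional cdf of $\widetilde Y$. On $\{T<T'\}$ we have $\widetilde F_{X'}(u)\le\widetilde F_X(u)$ almost surely. By the triangle inequality and symmetry, $\Gamma(u)\le\E|F_X(u)-\widetilde F_X(u)|$. By Jensen's inequality,
\begin{equation}\label{eq:W1}
\int\E|F_X(u)-\widetilde F_X(u)|\,du\le\int\E|\I\{Y\le u\}-\I\{\widetilde Y\le u\}|\,du=\E|Y-\widetilde Y|.
\end{equation}
Hence $D\ge\int u(1-u)z(u)\,du$, where $z(u)=\Gamma(u)/(u(1-u))$ lies in $[0,1]$ and has integral $\Delta\le1$. Under these constraints the integral is smallest when $z$ is the indicator of $[0,\Delta/2]\cup[1-\Delta/2,1]$. This gives $D\ge\Delta^2/4-\Delta^3/12\ge\Delta^2/6$.

\medskip
\noindent{\bf The $\iroc$ curve.} The function $g=\iroc^*-\iroc_s$ takes values in $[0,1]$ and has integral $\Delta$. The curve $\iroc^*$ is concave with values in $[0,1]$, and $\iroc_s$ is nondecreasing. So $g(\beta)\ge g(\alpha)-(1-\beta/\alpha)$ for $\beta\le\alpha$. Integration over $[\alpha(1-g(\alpha)),\alpha]$ yields $\Delta\ge\alpha g(\alpha)^2/2$.\qed

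\subsection*{Preparation for assertions 3 and 4}

\noindent{\bf Reduction to Lipschitz cdfs.} We may suppose that $F_x(0)=0$ and $F_x(1)=1$ for all $x$. Let $F_x^N$ interpolate $F_x$ linearly between the points $k/N$, let $Q^N_x$ be its quantile function, and put $Y_N=Q_X^N(W)$. Then $Y_N$ is uniform and $|Y_N-Y|\le1/N$. As $Y\ne Y'$ a.s., \eqref{eq:K} shows that the corresponding deficit $K_N$ tends to $K$. Moreover,
\[
|\Gamma_N(u)-\Gamma(u)|\le\E|F^N_X(u)-F_X(u)|\le1/N,\qquad \Gamma_N(u)\le u(1-u).
\]
By dominated convergence, $\Delta$ and $\Delta_\rho$ also pass to the limit. It therefore suffices to prove assertions 3 and 4 when every $F_x$ is Lipschitz, and we assume this in their proofs.

\medskip
\noindent{\bf Pairs.} Let $\mu_x$ be the law with cdf $F_x$. To an ordered pair $(x,x')$ attach
\begin{align*}
r&=(F_{x'}-F_x)_+,& \kappa&=\int r\,(dF_x+dF_{x'}),\\
I(p)&=[Q_{x'}(p),Q_x(p)),& e(p)&=(\mu_x+\mu_{x'})(I(p)),
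\end{align*}
where $I(p)$ is empty if $Q_{x'}(p)\ge Q_x(p)$. Since $u\in I(p)$ if and only if $F_x(u)<p\le F_{x'}(u)$, every finite measure $\nu$ satisfies
\begin{equation}\label{eq:fubini}
\int\nu(I(p))\,dp=\int r\,d\nu.
\end{equation}
In particular $\int e(p)\,dp=\kappa$. Also $e(p)\le1$, because $\mu_x(I(p))\le p$ and $\mu_{x'}(I(p))\le1-p$.

Given $X=x$, $X'=x'$ and $Y=u$, the event $\{W<W',Y'<Y\}$ coincides a.s.\ with $\{F_x(u)<W'\le F_{x'}(u)\}$ and has probability $r(u)$. Furthermore, $\int r\,dF_{x'}-\int r\,dF_x=\int r\,dr=0$. So \eqref{eq:K} becomes
\begin{equation}\label{eq:Kkappa}
K=2\,\E[\kappa(X,X')\,\I\{T<T'\}].
\end{equation}

\subsection*{Proof of Theorem \ref{thm:main}, assertion 3}

For permutations, the inequality of \cite{DS51} can be proved by counting pairs of inversions that share a point and applying Cauchy--Schwarz. We follow that plan, with the weights $e(p)$ in place of inversions. The next lemma replaces the count over triples. It assumes no order between the three distributions.

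\begin{lemma}\label{lem:three}
Let $F_1,F_2,F_3$ be Lipschitz cdfs of laws $\mu_1,\mu_2,\mu_3$ on $[0,1]$, with quantile functions $Q_1,Q_2,Q_3$. For $i<j$, let $r_{ij},I_{ij},e_{ij}$ be attached to the ordered pair $(F_i,F_j)$. For $w\ge0$ of class $C^1$ on $[0,1]$, put
\begin{align*}
L_w&=\int w\,(r_{12}\,dF_3+r_{23}\,dF_1+r_{13}\,dF_2),\qquad \Omega_w=\int|w'|\,r_{13}\,du,\\
\Sigma_w&=\int\big[w(Q_1)e_{12}e_{13}+w(Q_2)e_{12}e_{23}+w(Q_3)e_{13}e_{23}\big](p)\,dp.
\end{align*}
Then
\begin{align}
\int w\,r_{13}\,(dF_1+dF_3)&\le L_w+\Omega_w,\label{eq:threeA}\\
\Sigma_w&\le3L_w+6\,\Omega_w.\label{eq:threeB}
\end{align}
\end{lemma}

\begin{proof}
Set $\underline F=\min(F_1,F_3)$, $\overline F=\max(F_1,F_3)$, $f=(F_2-\overline F)_+$ and $g=(\underline F-F_2)_+$. Considering separately the cases $F_1\le F_3$ and $F_1>F_3$, one finds
\begin{equation}\label{eq:cases}
r_{12}+r_{23}-r_{13}=f+g,\qquad 0\le r_{12}-f\le r_{13},\qquad 0\le r_{23}-g\le r_{13}.
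\end{equation}
Consider the signed measure $\omega=r_{12}\,dF_3+r_{23}\,dF_1+r_{13}(dF_2-dF_1-dF_3)$. We have $h_+\,dh_+=h_+\,dh$ for any Lipschitz $h$, and $F_1+F_3=\underline F+\overline F$. Hence
\begin{align*}
\omega-r_{12}\,dr_{12}+r_{23}\,dr_{23}&=(f+g)(dF_1+dF_3-dF_2)\\
&=f\,d\underline F+g\,d\overline F-f\,df+g\,dg.
\end{align*}
Thus $\omega\ge d\Phi$, where $\Phi=\frac12(r_{12}^2-f^2)-\frac12(r_{23}^2-g^2)$. By \eqref{eq:cases}, $\Phi$ is the difference of two terms in $[0,r_{13}]$. So $|\Phi|\le r_{13}$, and $\Phi$ vanishes at $0$ and $1$. Integration by parts gives $\int w\,\omega\ge-\int w'\Phi\,du\ge-\Omega_w$, which is \eqref{eq:threeA}.

Now fix $p$ and write $I=I_{13}(p)$. The products $e_{12}e_{13}$ and $e_{13}e_{23}$ are at most $(\mu_1+\mu_3)(I)\le1$. If $e_{12}e_{23}>0$, then $Q_3<Q_2<Q_1$ and $I$ is the disjoint union of $I_{12}$ and $I_{23}$. In that case
\[
e_{12}e_{23}\le\tfrac12(e_{12}+e_{23})\le\tfrac12(\mu_1+\mu_2+\mu_3)(I)\le1.
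\]
Whenever one of the three products is nonzero, the quantile at which $w$ is evaluated in that term lies in the closure of $I$. For such a point $q$ and any measure $\nu$ with $\nu(I)\le1$,
\[
w(q)\,\nu(I)\le\int_Iw\,d\nu+\int_I|w'|\,du.
\]
Apply this to the three terms and integrate over $p$ using \eqref{eq:fubini}:
\[
\Sigma_w\le\frac52\int w\,r_{13}\,(dF_1+dF_3)+\frac12\int w\,r_{13}\,dF_2+3\,\Omega_w.
\]
The second integral is at most $L_w$, so \eqref{eq:threeA} gives \eqref{eq:threeB}.
\end{proof}

Take three independent copies of $Z=(X,T)$, number them so that $T_1<T_2<T_3$, and apply the lemma to $F_i=F_{X_i}$. In terms of the unsorted copies, $L_w$ is a sum of six terms distributed as $\I\{T<T'\}\int w\,r\,dF_{X''}$, with $r$ attached to $(X,X')$. The mean of $\mu_{X''}$ is Lebesgue measure, so
\begin{equation}\label{eq:EL}
\E L_w=6\int w\,\Gamma\,du.
\end{equation}
Similarly, as $T''$ is uniform, every measurable $h\ge0$ satisfies
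\begin{equation}\label{eq:extreme}
\E\,h(Z_1,Z_3)=6\,\E[(T'-T)_+\,h(Z,Z')].
\end{equation}
Fix $\varepsilon>0$ and split \eqref{eq:Kkappa} as $K=K_{\rm far}+K_{\rm near}$, according as $T'-T>\varepsilon$ or not.

\medskip
\noindent{\bf Distant pairs.} Use \eqref{eq:extreme}, then \eqref{eq:threeA} and \eqref{eq:EL} with $w=1$:
\begin{equation}\label{eq:far}
K_{\rm far}\le\frac{\E\,\kappa(X_1,X_3)}{3\varepsilon}\le\frac2\varepsilon\int\Gamma\,du\le\frac{\Delta}{2\varepsilon}.
\end{equation}

\noindent{\bf Close pairs.} Let $e_{Z,Z'}$ be the function $e$ attached to $X$ and $X'$, taken in increasing order of their ranks $T,T'$. Put
\[
\xi=\E\big[e_{Z,Z'}(W)\,\I\{|T-T'|\le\varepsilon\}\mid Z,W\big],
\]
so that $\E\xi=K_{\rm near}$. Expand $\xi^2$ with two independent copies $Z',Z''$, recall that $Y=Q_X(W)$, and symmetrize over the three copies. The two indicators force $T_3-T_1\le2\varepsilon$. By \eqref{eq:threeB}, \eqref{eq:EL} and \eqref{eq:extreme},
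\[
\E[w(Y)\xi^2]\le\frac13\E\big[\Sigma_w\,\I\{T_3-T_1\le2\varepsilon\}\big]\le6\int w\,\Gamma\,du+24\,\varepsilon\int|w'|\,\Gamma\,du.
\]
For $w>0$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:near}
K_{\rm near}^2\le6\Big(\int\frac{du}{w}\Big)\int(w+4\varepsilon|w'|)\,\Gamma\,du.
\end{equation}

\noindent{\bf Choice of the weight.} With $w=1$ and $\varepsilon=1$ we have $K=K_{\rm near}$, and \eqref{eq:near} reads $K^2\le\Delta_\rho$. Also $\Delta_\rho\le\frac32\Delta$, since $u(1-u)\le1/4$.

For the remaining bound we may suppose $\Delta>0$. Take $w(u)=1/(u(1-u)+\eta)$ with $\eta=\sqrt{2\varepsilon/3}$. Then $|w'|\le w/\eta$ and $\int w\,\Gamma\,du\le\Delta$, so
\[
K_{\rm near}^2\le(1+6\eta)(1+4\varepsilon/\eta)\,\Delta=(1+\sqrt{24\varepsilon})^2\Delta.
\]
With $\varepsilon=\Delta^{1/3}/3$, this and \eqref{eq:far} give $K\le\sqrt\Delta+(\sqrt8+\frac32)\Delta^{2/3}$, and $\sqrt8+\frac32<5$.\qed

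\subsection*{Proof of Theorem \ref{thm:main}, assertion 4}

Fix $u\in(0,1/2)$ and $v=1-u$. To get the sharp constant we bound $\Gamma(u)$ and $\Gamma(v)$ jointly.

\medskip
\noindent{\bf One pair.} Let $\nu=\mu_x+\mu_{x'}$, and note that $|dr|\le d\nu$ and $r(0)=r(1)=0$. For any $t$, the integrals of $r\,d\nu$ over $[0,t]$ and over $[t,1]$ are therefore both at least $r(t)^2/2$. In particular $\kappa\ge r(t)^2$.

Let $m=\min_{[u,v]}r$ and $M=\nu([u,v])$. The same argument, applied to $r-m$ on each side of a minimizer, gives
\begin{align*}
\int_u^vr\,d\nu&\ge mM+\tfrac12(r(u)-m)^2+\tfrac12(r(v)-m)^2\\
&\ge\tfrac12r(u)^2+\tfrac12r(v)^2+m\,(M-r(u)-r(v)).
\end{align*}
Put $N=2-M$. We have $r(u)+r(v)\le F_{x'}(u)+1-F_x(v)\le N$. If $N\le1$, then $N\le M$, and adding the integrals over $[0,u]$ and $[v,1]$ yields $\kappa\ge r(u)^2+r(v)^2$.

\medskip
\noindent{\bf Averaging.} Let $h$ be the $2$-periodic function equal to $z(2-z)$ on $[0,2]$. It is even and nonnegative, it satisfies $h(z)\ge2z_+-z_+^2$ on $\mathbb R$, and
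\[
h(z)=\frac23-\frac4{\pi^2}\sum_{k\ge1}\frac{\cos(\pi kz)}{k^2}.
\]
For i.i.d.\ real r.v.'s $U,U'$ we have $\E\cos(\pi k(U-U'))=|\E e^{i\pi kU}|^2\ge0$. Hence $\E\,h(U-U')\le2/3$. For every $\lambda>0$,
\[
2\lambda\,(r(u)+r(v))\le\kappa+\lambda^2\sum_{t\in\{u,v\}}h\Big(\frac{F_{x'}(t)-F_x(t)}\lambda\Big)+4\lambda^2\,\I\{N>1\}.
\]
Indeed, if $N\le1$ this follows from $\kappa\ge r(u)^2+r(v)^2$. Otherwise the left side is at most $4\lambda\sqrt\kappa\le\kappa+4\lambda^2$.

Evaluate this at $(X,X')$, multiply by $2\,\I\{T<T'\}$ and take expectations. The terms in $\lambda^2$ are symmetric in the pair, and $\PP\{N>1\}\le\E N=4u$. By \eqref{eq:Kkappa},
\[
4\lambda\,(\Gamma(u)+\Gamma(1-u))\le K+\lambda^2\big(\tfrac43+16u\big).
\]
Optimizing over $\lambda$ gives
\[
\Gamma(u)+\Gamma(1-u)\le\sqrt{K(1/3+4u)}\le\sqrt{K/3}\,(1+6u).
\]

\noindent{\bf Integration.} If $K=0$, this gives $\Delta=0$. Otherwise let $u_0=\sqrt{K/12}<1/2$, and use $\Gamma(u)\le u(1-u)$ outside $[u_0,1-u_0]$:
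\[
\Delta\le2u_0+\sqrt{\frac K3}\int_{u_0}^{1/2}\Big(\frac1u+\frac7{1-u}\Big)du\le\sqrt{\frac K3}\,\Big(1+\frac12\log\frac3K+7\log2\Big).
\]
Assertion 4 follows, since $1+\frac12\log3+7\log2<4\sqrt3$.

\medskip
\noindent{\bf The equivalences.} Return to a general distribution. By Definition~\ref{def:opt}, $s\in\cS^*$ if and only if $\Gamma\equiv0$. Since $|\Gamma(u)-\Gamma(u')|\le\E|F_X(u)-F_X(u')|=|u-u'|$, this is equivalent to $\Delta=0$. The other equivalences follow from assertions 1--4 and from $\Delta=\int(\iroc^*-\iroc_s)\,d\alpha$.\qed

\subsection*{Proof of Theorem \ref{thm:sharp}}

Whenever $Y$ is a function of $X$, that function belongs to $\cS^*$. Two of the constructions below are of this kind. Passing from $Y$ to the label $Y_N$ defined above preserves optimal elements and changes $D$ by at most $1/N$. So the constants remain sharp among labels with conditional densities.

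\medskip
\noindent{\bf Assertion 1.} Fix $c\in(0,1]$. Let $X=(T,\sigma)$, with $T$ uniform and $\sigma$ an independent fair sign, and let $s(X)=T$. Define $Y\in[0,1]$ by $Y+\sigma cY(1-Y)=T$. Then
\[
F_{(t,\sigma)}(u)=\I\{t\le u+\sigma cu(1-u)\},
\]
so $Y$ is uniform. Only pairs with $\sigma=-1$, $\sigma'=1$ and both ranks within $cu(1-u)$ of $u$ contribute to $\Gamma(u)$. This gives $\Gamma(u)=c^2u^2(1-u)^2/2$ and $\Delta=c^2/12$.

Let $s$ be optimal for $\widetilde Y$ and fix $u$. For almost all $t<t'$ we have $\min_\sigma\widetilde F_{(t,\sigma)}(u)\ge\max_\sigma\widetilde F_{(t',\sigma)}(u)$. By Lebesgue's differentiation theorem, $\widetilde F_{(t,1)}(u)=\widetilde F_{(t,-1)}(u)$ for almost all $t$. Hence
\[
\E|F_X(u)-\widetilde F_X(u)|\ge\frac12\int|F_{(t,1)}(u)-F_{(t,-1)}(u)|\,dt=cu(1-u).
\]
By \eqref{eq:W1}, $D\ge c/6=\sqrt{\Delta/3}$, and Theorem~\ref{thm:main} gives equality.

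For the second claim, fix $\varepsilon<1/2$. Let $X\in\{0,1\}$, with $\PP\{X=1\mid Y\}$ equal to $1$, $0$ and $1/2$ on $[0,\varepsilon]$, $(\varepsilon,2\varepsilon]$ and $(2\varepsilon,1]$ respectively. Then $F_1\ge F_0$, so $x\mapsto-x$ is optimal. For $s(x)=x$ we have $\Gamma(u)=u/2$ on $[0,\varepsilon]$ and $\Gamma=0$ beyond $2\varepsilon$. Thus $\varepsilon/2\le\Delta\le2\varepsilon$. The label $\widetilde Y=\max(Y,2\varepsilon)$ is independent of $X$, so $s$ is optimal for it. Hence $D\le2\varepsilon^2\le8\Delta^2$.

\medskip
\noindent{\bf Assertion 2.} Take two classes $A$ and $B$ with $\PP\{B\mid Y\}=(1-\alpha)\I\{Y\le1/2\}$. Ranking $A$ above $B$ is optimal. Independently of $Y$ given the class, mark a fraction $\varepsilon$ of $A$ and a fraction $\varepsilon'=\varepsilon\alpha/(1-\alpha)$ of $B$. Let $X$ record the class and the mark. Let $s$ rank, from top to bottom, unmarked $A$, marked $B$, marked $A$, unmarked $B$. Only the two marked groups are misordered, so $\Gamma(u)\le\varepsilon\varepsilon'u(1-u)$ and $0<\Delta\le2\alpha\varepsilon^2$.

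For $u<1/2$, the set $A$ and the union of the two top groups both have false positive rate $\alpha$. With $\beta=\PP\{B\mid Y>u\}\le(1-\alpha)/2$, their true positive rates differ by $\varepsilon(1-\beta)-\varepsilon'\beta\ge\varepsilon/2$. Hence $\iroc^*(\alpha)-\iroc_s(\alpha)\ge\varepsilon/4\ge\frac18\sqrt{2\Delta/\alpha}$.

\medskip
\noindent{\bf Assertion 3.} Let $X=Y$. Cut $(0,1)$ into intervals $(a_k,a_{k+1}]$ of lengths $\ell_k$, and let $s$ keep the intervals in order while reversing each of them. Then $\Gamma(u)=(u-a_k)(a_{k+1}-u)$ on the $k$-th interval, $K=\sum\ell_k^2$ and $\Delta_\rho=\sum\ell_k^3$. With $m$ equal intervals, the classical equality case of \cite{DS51}, we get $K^2=\Delta_\rho=m^{-2}$.

Now take $a_k=1/(1+e^{-k\eta})$ for $k\in\mathbb Z$, with $\eta>0$. In the variable $z=\log\frac u{1-u}$ we have $du/dz=u(1-u)$, and the logarithm of this derivative is $1$-Lipschitz in $z$. So $\ell_k/(\eta\,u(1-u))\in[e^{-\eta},e^\eta]$ throughout the $k$-th interval. As $\eta\to0$,
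\[
K\sim\eta\int u(1-u)\,du=\frac\eta6,\qquad \Delta\sim\sum_k\frac{\eta}{\ell_k}\cdot\frac{\ell_k^3}6=\frac{\eta K}6\sim K^2.
\]

\noindent{\bf Assertion 4.} We verify Example~\ref{ex:tails}. The variable $R$ is increasing in $W$ and, for fixed $W$, nondecreasing in $s^*(X)$. Thus $Y=Q_X(W)$ a.s.\ and $s^*\in\cS^*$. For the score $s$, only pairs in the middle class with $\theta<\theta'$ contribute to $K$ and $\Gamma$. For such a pair, $\{W<W',R>R'\}$ is the disjoint union of $\{a<W<W'\le a'\}$ and $\{b<W<W'\le b'\}$. Its conditional probability is $\delta^2(\theta'-\theta)^2$. As $\E(\theta'-\theta)_+^2=1/12$, formula \eqref{eq:K} gives the value of $K$ in \eqref{eq:tails}.

In the middle class, $\PP\{R\le y\mid X\}$ equals $a$ for $y\in[\delta,1]$ and $b$ for $y\in[2,3-\delta]$. Moreover $\PP\{R\le\delta\}$ and $\PP\{R>3-\delta\}$ are at most $\delta$, while $\PP\{R\le1\}$ and $\PP\{R>2\}$ are at least $\gamma$. As $\E(\theta'-\theta)_+=1/6$,
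\[
\Gamma(u)=(1-2\gamma)^2\,\delta/6\qquad\text{for }u\in[\delta,\gamma]\cup[1-\gamma,1-\delta].
\]
This proves the bound on $\Delta$ in \eqref{eq:tails}, as well as the last claim of Remark~\ref{rk:DS}. Let $\delta\to0$ with $\gamma=1/\log(1/\delta)$. Then that bound and $\sqrt{K/12}\,\log(1/K)$ are both equivalent to $\frac\delta3\log\frac1\delta$. Theorem~\ref{thm:main} supplies the matching upper bound.\qed

\subsection*{Proof of Theorem \ref{thm:erm}}

Below, $C$ denotes universal constants. We use the VC inequality \cite[Chapters 3 and 4]{DL01}: if $P_k$ is the empirical law of $k$ independent draws from $P$ and $\mathcal A$ has VC dimension at most $V$, then $\E\sup_{A\in\mathcal A}|P_k(A)-P(A)|\le C\sqrt{V/k}$.

\medskip
\noindent{\bf Assertion 1.} Let $P$ be the law of $(X,Y)$ and $k_s$ the symmetric kernel of $\widehat d_n(s)$. Up to an error of at most $1/n$, the difference $\widehat d_n(s)-d_\tau(s)$ is the integral of $k_s$ against $(P_n-P)\otimes(P_n+P)$. With one argument fixed, $k_s$ is a combination, with bounded coefficients, of a bounded number of indicators of sets $A\times J$. Here $A$ is a level set or $\mathcal X$, and $J$ is a half-line or $\mathbb R$. By Sauer's lemma these sets have VC dimension at most $CV$. Hence
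\begin{equation}\label{eq:devK}
\E\sup_{s\in\cS_0}|\widehat d_n(s)-d_\tau(s)|\le C\sqrt{V/n}.
\end{equation}
This gives $\E K(\widehat s_n)\le\min(1,C\sqrt{V/n})$, the rate of \cite{CLV08} and \cite{CA17}. The function $k\mapsto\sqrt{k/12}\,\log(1/k)+4\sqrt k$ is increasing and concave on $[0,1]$. Theorem~\ref{thm:main} and Jensen's inequality conclude.

\medskip
\noindent{\bf Assertion 2.} Take Example~\ref{ex:tails} with $\gamma=1/4$, $\delta=\eta n^{-1/4}$ and $\cS_0=\{s,s^*\}$. The level sets form two chains, so their VC dimension is at most $2$. With $\chi_i$ the indicator that $X_i$ is in the middle class,
\[
\widehat d_n(s)-\widehat d_n(s^*)=\binom n2^{-1}\sum_{i<j}\chi_i\chi_j\sgn(\theta_i-\theta_j)\sgn(Y_i-Y_j).
\]
Write this as $U_n+E_n$, where $U_n$ is the same statistic with $W_i$ in place of $Y_i$. In the middle class, $Y$ and $W$ can order a pair differently only if both values of $W$ lie in $[0,\delta]$ or both lie in $[1-\delta,1]$. Hence $\E|E_n|\le4\delta^2$ and $\PP\{\sqrt n\,|E_n|\ge\eta\}\le4\eta$.

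The $U$-statistic $U_n$ is centered, and its law does not depend on $\delta$. The first projection of its kernel is $\frac12\chi(2\theta-1)(2W-1)$, which is not zero. By Hoeffding's central limit theorem for nondegenerate $U$-statistics \cite{H48}, $\sqrt n\,U_n$ converges in law to a centered normal variable with positive variance. For a small enough fixed $\eta>0$ and all large $n$, therefore,
\[
\PP\{\widehat s_n=s\}\ge\PP\{\sqrt n\,U_n>\eta\}-4\eta\ge1/3.
\]
By \eqref{eq:tails}, $\Delta(s)\ge\frac\delta{12}\log\frac1{4\delta}\ge c\,n^{-1/4}\log n$.

\medskip
\noindent{\bf Assertion 3.} In view of \eqref{eq:devK}, it suffices to prove that
\[
\E\sup_{s\in\cS_0}|\widehat A_n(s)-\iauc(s)|\le C\sqrt{V/n}.
\]
Condition on $Y_i=u$ and on the set $\{j:Y_j<u\}$, of size $k$ say. The two samples defining $\widehat{\auc}_i$ are then independent i.i.d.\ samples from the laws of $X$ given $Y<u$ and given $Y>u$. With one argument fixed, the kernel of the $\auc$ is the mean of two indicators of level sets or of their complements. Replacing the two empirical laws by the true ones, one after the other, shows that the conditional mean of $\sup_s|\widehat{\auc}_i(s)-\auc_{Y_i}(s)|$ is at most
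\[
C\sqrt V\,\big((k+1)^{-1/2}+(n-k)^{-1/2}\big).
\]
This bound is trivial when a sample is empty. As $k$ is uniform on $\{0,\dots,n-1\}$, its mean is at most $C\sqrt{V/n}$.

It remains to compare $n^{-1}\sum_i\auc_{Y_i}(s)$ with $\iauc(s)$. The covariance in \eqref{eq:cov} is $\frac12$-Lipschitz in $u$ and at most $u(1-u)/2$ in absolute value. Thus $u\mapsto\auc_u(s)$ is locally Lipschitz, with derivative at most $1/(u(1-u))$ in absolute value. Let $\widehat F_n$ be the empirical cdf of the $Y_i$. Integration by parts gives
\[
\sup_{s\in\cS_0}\Big|\frac1n\sum_i\auc_{Y_i}(s)-\iauc(s)\Big|\le\int\frac{|\widehat F_n(u)-u|}{u(1-u)}\,du.
\]
The mean of the right side is at most $\int(nu(1-u))^{-1/2}\,du=\pi/\sqrt n$.\qed

\section*{Appendix - Additional Remarks}

Two auxiliary statements of \cite{CA17} need amending. Neither is used above, and neither affects \eqref{eq:CA}.

\medskip
\noindent{\bf Triples.} Lemma~1 of \cite{CA17} identifies $\iauc(s)$ with $\PP\{T<T'\mid Y<Y''<Y'\}$. Under this conditioning $Y''$ has density $6u(1-u)$, so the deficit of that probability is $\Delta_\rho$ rather than $\Delta$. The two differ: if $X=Y$ and $s$ reverses each half of $[0,1]$, then $\Delta_\rho=1/4$ and $\Delta=1-\log2$.

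\medskip
\noindent{\bf Likelihood ratios.} Proposition~1 of \cite{CA17} lists the monotone likelihood ratio property as equivalent to $\cS^*\ne\emptyset$, and that property is used there to show that optimal elements maximize $d_\tau$. It is strictly stronger: the model with $X\in\{0,1\}$ in the proof of Theorem~\ref{thm:sharp} has an optimal element, although $\PP\{X=1\mid Y=y\}$ is not monotone in $y$. Proposition~\ref{prop:K} and Theorem~\ref{thm:main} give the conclusion on $d_\tau$ without this property.

\end{document}
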